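\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf A Short Convergence Proof for the Value Functions of the Incremental Markov Decision Process Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incremental Markov Decision Process (iMDP) algorithm of Huynh, Karaman and Frazzoli solves a discounted exit-time control problem on a growing random set of states, updating only some of them at each iteration. Their main theorem asserts that, almost surely, (i) the computed values converge uniformly to the optimal value function, and (ii) the costs of the returned policies converge to it as well. We give a short proof of (i) for a nondegenerate diffusion with continuous data, independent uniform samples, uniformly locally consistent transition probabilities and exact Bellman updates. The proof traps the iterates between two fixed smooth functions. It covers the full range of the algorithm's parameters and uses no convergence theorem or rate for Markov chain approximations. Its main outside input is the Sobolev solvability of the continuous Bellman equation. We show by an example that (ii) is false under these hypotheses alone. We prove (ii) when the transition probabilities vary slowly, or when extra value iterations are run before the policy is returned.
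\end{abstract}

\section{Introduction}

Markov chain approximation~\cite{KD} replaces a controlled diffusion by finite Markov Decision Processes (MDPs) $\M_n$, whose optimal values $J_n^*$ approach the optimal value $J^*$ of the diffusion. The iMDP algorithm of Huynh, Karaman and Frazzoli~\cite{HKF} never solves any of these MDPs. It adds random states, updates a few values near the newest one, and moves on. Their main result~\cite[Theorem~7]{HKF} states that the resulting values $J_n$ and policies $\mu_n$ satisfy, with probability one,
\begin{itemize}
\item[(i)] $J_n-J_n^*\to0$ and $J_n-J^*\to0$, uniformly on the sampled states;
\item[(ii)] $J_{n,\mu_n}(z)\to J^*(z)$ at each sampled state $z$, where $J_{n,\mu_n}$ is the cost of $\mu_n$ in $\M_n$.
\end{itemize}
The difficulty is that the fixed point $J_n^*$ keeps moving while the contraction factor of the Bellman operator tends to one.

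The original proof~\cite[Appendix~D]{HKF} follows the moving fixed point. It bounds $\|J_n-J_n^*\|$ by discounted sums of differences $\|J_m^*-J_{m'}^*\|$, and it controls these sums through a convergence rate quoted from the literature. Asynchronous updates are then handled by an induction over subsequences of iterations. Later analyses of related algorithms for differential games~\cite{MZKF}, feedback planning~\cite{ZJWZ} and time-varying dynamic programs~\cite{LX} also measure the error against the moving fixed point.

We compare the iterates instead with two smooth functions $\phi_-\le J^*\le\phi_+$ that do not depend on $n$. By Taylor's formula, every late Bellman operator moves $\phi_+$ down and $\phi_-$ up, once their boundary values are reset. The excess of $J_n$ over $\phi_+$ therefore never grows, and it is discounted each time all states have been updated. The same holds below $\phi_-$. No errors accumulate, so no rate is needed.

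The devices in this argument are classical. Testing a monotone scheme on smooth functions underlies the work of Barles and Souganidis~\cite{BS}, and comparison with mollified subsolutions is used by Krylov~\cite{Kr00}. Counting rounds in which every state is updated is the standard treatment of asynchronous value iteration~\cite{Be}. Removing a residual that is small in $L^p$ by solving an extremal equation is a device of the $L^p$ theory of elliptic equations; see~\cite{CCKS}. That small errors in value iteration can produce poor greedy policies is known for abstract MDPs~\cite{SL}.

Our main contribution is the resulting proof of (i), under the hypotheses in Sections~\ref{sec:problem}--\ref{sec:alg}. It also proves $J_n^*\to J^*$. It treats the nearest-neighbor update schedule as it stands, whereas the original proof adds round-robin updates. \emph{We do not prove (ii) as printed, because it does not hold for all locally consistent transition probabilities.} We give a counterexample, and we prove (ii), uniformly in $z$, under either of two additional conditions. All comments on~\cite{HKF} concern its arXiv version; we have not compared the journal version.

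Sections~\ref{sec:problem}--\ref{sec:alg} fix the problem, the approximation and the algorithm. Section~\ref{sec:analysis} states the results, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix, where Parts~\ref{app:prelim}--\ref{app:main} contain the whole proof of~(i).

\section{Problem Definition}\label{sec:problem}

\paragraph*{Stochastic Dynamics}
Let $S\subset\R^d$ be the closure of a bounded open set $S^o$ with smooth boundary $\partial S$, and let $U$ be a compact control set. The state obeys
\begin{equation}\label{eq:sde}
dx=f(x,u)\,dt+F(x,u)\,dw
\end{equation}
until the first time $\sigma$ at which it hits $\partial S$. Here $w$ is a Brownian motion, and $f$ and $F$ are continuous on $S\times U$. We assume that $F$ has full rank $d$, so that $a=FF^T$ is positive definite. This is the nondegenerate case named in~\cite[Theorem~2]{HKF}.

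\paragraph*{Policy and Cost-to-go Function}
Let $g:S\times U\to\R$ and $h:S\to\R$ be continuous, and let $\alpha=e^{-\lambda}\in(0,1)$. For a Borel policy $\mu:S\to U$, put\footnote{The factor $\alpha^\sigma$ is omitted in~\cite[Section~2]{HKF}, but it appears in the discrete costs there and is needed for the two problems to match. The case $\alpha=0$ is trivial, since then $J^*=0$ in $S^o$ and every update writes a value of the order of the holding time.}
\[
J_\mu(z)=\E_z\Big[\int_0^\sigma\alpha^t g\big(x(t),\mu(x(t))\big)\,dt+\alpha^\sigma h(x(\sigma))\Big],
\qquad J^*=\inf_\mu J_\mu .
\]
If \eqref{eq:sde} has several weak solutions under $\mu$, any of them may be used. The H\"older continuity of $g$ assumed in~\cite{HKF} is not needed. We write
\[
\Lop^v\phi=\tfrac12\tr\big(a(\cdot,v)D^2\phi\big)+f(\cdot,v)\cdot D\phi-\lambda\phi,
\qquad H\phi=\min_{v\in U}\{\Lop^v\phi+g(\cdot,v)\}.
\]

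\section{Markov Chain Approximation}\label{sec:mc}

At stage $n$ we have a finite set $S_n\subset S$, a holding time $\tau_n$, and probabilities $P_n(\cdot\mid z,v)$ on $S_n$ for $z\in S^o$ and $v\in U$. Put $\partial S_n=S_n\cap\partial S$ and $\beta_n=\alpha^{\tau_n}$. The Bellman operators are
\[
T_n^vJ(z)=\tau_n g(z,v)+\beta_n\sum_yP_n(y\mid z,v)J(y),\qquad T_nJ=\inf_{v\in U}T_n^vJ .
\]

Let $Y$ have law $P_n(\cdot\mid z,v)$, and put $q=\PP(Y\in\partial S)$. We call $(P_n)$ \emph{locally consistent} if there are $\epsilon_n\to0$ such that, for all $z$ and $v$, we have $|Y-z|\le\epsilon_n$ and
\begin{equation}\label{eq:lc}
\big|\E(Y-z)-\tau_nf(z,v)\big|+\big|\E(Y-z)(Y-z)^T-\tau_na(z,v)\big|\le\epsilon_n(\tau_n+q).
\end{equation}
Without $q$, this is the condition of~\cite[Section~3]{HKF}, with the limits understood uniformly in $(z,v)$. Pointwise limits would not suffice, as they are unaffected by arbitrary changes at the newer half of the states. The term $q$ only weakens the hypothesis. We include it because a chain confined to $S$ cannot have the right moments when it starts very close to $\partial S$.

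Local consistency is the requirement that~\cite{HKF} places on the procedure that computes $P_n$. Section~\ref{sec:examples} gives a rule that meets it.

\section{The iMDP Algorithm}\label{sec:alg}

Fix $\gamma_t>0$, $\theta\in(0,1]$, $\varsigma\in(0,1)$ and $\rho\in(0,\frac12]$. Fix also integers $L_n\ge1$ and $K_n=\Theta(n^\theta)$. The holding time is
\[
\tau_n=\gamma_t\Big(\frac{\log|S_n|}{|S_n|}\Big)^{\kappa},\qquad
\kappa=\frac{\theta\varsigma\rho}{d}<\frac{\theta}{2d}.
\]
The algorithm keeps a table of values and controls. Iteration $n$ has three steps.
\begin{enumerate}
\item Add an independent uniform sample from $\partial S$. Its value is given permanently by $h$.
\item Add an independent uniform sample $z_n\in S^o$. Give it the provisional value $J_{n-1}(z_n')$, where $z_n'$ is the nearest state of $S_{n-1}$. For $n=1$, use any value.
\item Make $L_n$ passes over $z_n$ and its $K_n$ nearest interior states, or over all interior states if there are fewer. An \emph{update} of $z$ overwrites its value with $T_nJ(z)$ and its control with a minimizing $v$. The table $J$ that is read may be the current one or the one at the start of the pass.
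\end{enumerate}
The resulting table is $(J_n,\mu_n)$. Note that $n\le|S_n|\le2n$.

This is the algorithm as it is analyzed in~\cite{HKF}. That analysis treats the new states as independent and uniform (Appendix~B there), although the pseudocode passes them through a steering step. It also uses exact, unconditional updates with nearest-neighbor interpolation (Eq.~(9) and Appendix~D there), although the pseudocode accepts only improvements.

The MDP $\M_n$ stops on $\partial S_n$ with cost $h$. At an interior state $z$ it uses the data $(\tau_m,P_m)$, where $m$ is either $n$ or the last iteration at which $z$ was updated. Both conventions occur in~\cite{HKF}, and our proofs cover both. The optimal value of $\M_n$ satisfies $J_n^*(z)=T_mJ_n^*(z)$ for this $m$. We write $\|\cdot\|_{S_n}$ for the maximum norm on $S_n$.

\section{Analysis}\label{sec:analysis}

Randomness enters only through the first lemma. Let $\ell_n=\lceil n^{1-\theta}\log^2n\rceil$.

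\begin{lemma}\label{lem:sample}
With probability one, the following hold for all large $n$.
\begin{itemize}
\item[(a)] Every point of $S$ is within $2n^{-1/(2d)}=o(\tau_n)$ of $\{z_1,\dots,z_{n-1}\}$.
\item[(b)] Every interior state of $S_n$ is updated at some iteration in $(n-\ell_n,n]$.
\end{itemize}
\end{lemma}

We fix such an outcome from now on. The second lemma concerns only the continuous problem.

\begin{lemma}\label{lem:smooth}
For every $\epsilon>0$ there are $\delta>0$ and smooth functions $\phi_+,\phi_-$ on $\R^d$ such that
\[
\pm H\phi_\pm\le-\delta\ \text{ on }S,\qquad
\pm(\phi_\pm-h)\ge\delta\ \text{ on }\partial S,\qquad
\phi_-\le J^*\le\phi_+\le\phi_-+\epsilon\ \text{ on }S.
\]
\end{lemma}

When $J^*$ is a smooth solution of $HJ^*=0$, one can simply take $J^*\pm\epsilon/2$. The lemma is needed because the data are only continuous.

Let $\pi_m=\sup_{z,v}P_m(z_m\mid z,v)$. Call $\psi$ an \emph{upper barrier at iteration $m$} if $\psi\ge h$ on $\partial S_m$ and
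\begin{equation}\label{eq:barrier}
T_m\psi(z)+\pi_m\big(\psi(z_m')-\psi(z_m)\big)^+\le\psi(z)\qquad\text{for all interior }z\in S_m .
\end{equation}
The second term pays for reading the provisional value. A \emph{lower barrier} satisfies $\psi\le h$ on $\partial S_m$ and $T_m\psi-\pi_m(\psi(z_m)-\psi(z_m'))^+\ge\psi$.

\begin{lemma}\label{lem:compare}
Let $N$ be sufficiently large, and let $\psi$ be an upper barrier at iterations $N+1,\dots,n$. Put $e_m=\max_{S_m}(J_m-\psi)^+$. Then every value written by an update of $z$ at an iteration $m\in(N,n]$ is at most $\psi(z)+\beta_me_{m-1}$. Moreover $e_N\ge\dots\ge e_n$, and
\[
e_n\le\beta_n^{\lfloor(n-N)/\ell_n\rfloor}\,e_N .
\]
If $n-N\ge\ell_n$, then also $J_n^*\le\psi$. The symmetric statements hold for lower barriers.
\end{lemma}

Since $n\tau_n/\ell_n\to\infty$, a barrier that works at all late iterations bounds $J_n$ in the limit. Lemma~\ref{lem:smooth} supplies such barriers, and we obtain part (i) of~\cite[Theorem~7]{HKF}.

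\begin{theorem}\label{thm:main}
In the setting of Sections~\ref{sec:problem} and~\ref{sec:alg}, let $(P_n)$ be locally consistent. Then, with probability one,
\[
\|J_n-J^*\|_{S_n}\to0,\qquad\|J_n^*-J^*\|_{S_n}\to0,\qquad\|J_n-J_n^*\|_{S_n}\to0 .
\]
\end{theorem}

The shortening comes from Lemma~\ref{lem:compare}, not from the elliptic theory behind Lemma~\ref{lem:smooth}. To see this, suppose one grants the estimate that the original proof takes from the literature. It says that the nearest-neighbor interpolant of the fixed point of $T_m$ is within $o(\tau_m)$ of $J^*$. Then $T_mJ^*=J^*+o(\tau_m)$ and $J^*(z_m')-J^*(z_m)=o(\tau_m)$. Hence $J^*\pm\epsilon$ are barriers at all late iterations, and Lemma~\ref{lem:compare} finishes the proof. We use Lemma~\ref{lem:smooth} because that estimate can fail, as Section~\ref{sec:examples} shows.

In~\cite{HKF}, part (ii) is deduced from $\|J_n-J_n^*\|\to0$. However, a greedy policy can lose about $\|J_n-J_n^*\|/(1-\beta_n)$, and $1-\beta_n\to0$. This gap cannot be closed without a further hypothesis.

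\begin{theorem}\label{thm:counter}
Let $\theta=1$, $K_n=|S_n|-1$ and $L_n=1$. There are a one-dimensional problem with smooth data and a locally consistent choice of $(P_n)$, depending on the sequence of samples, such that with probability one
\[
\limsup_{n\to\infty}J_{n,\mu_n}(z)>J^*(z)\qquad\text{at every interior sample }z .
\]
\end{theorem}

The example changes $P_n$ abruptly. The conclusion is restored if such changes are excluded, or if the values are given time to settle. Put $k_n=\lceil\tau_n^{-1}\log^2n\rceil$ and $\Lambda_n=(k_n+1)\ell_n$.

\begin{theorem}\label{thm:policy}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume one of the following.
\begin{itemize}
\item[(a)] The transition probabilities vary slowly: uniformly in $z\in S^o$, $v\in U$ and $n-\Lambda_n\le m\le n$,
\[
\sum_y\big|P_m(y\mid z,v)-P_n(y\mid z,v)\big|=o(\tau_n^2).
\]
\item[(b)] The returned policy $\mu_n$ is instead greedy in $\M_n$ for the result of $k_n$ synchronous value iterations on $\M_n$, started from $J_n$.
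\end{itemize}
Then $\|J_{n,\mu_n}-J^*\|_{S_n}\to0$ with probability one.
\end{theorem}

Under (a) the algorithm is unchanged. Option (b) works for all locally consistent $(P_n)$ and all parameters. If it is used once, on termination, it costs $O(nk_n)=o(n^{1+\theta})$ updates, which is negligible beside the first $n$ iterations.

\section{Examples}\label{sec:examples}

\paragraph*{A locally consistent rule}
A covariance of order $\tau_n$ requires jumps of length at least of order $\sqrt{\tau_n}$. The supports of $O(\log n)$ nearest neighbors suggested in~\cite{HKF} are too small for this, so we give an explicit rule. Let $W$ be uniform on $[-\sqrt3,\sqrt3]^d$, and put
\[
\xi=z+\tau_nf(z,v)+\sqrt{\tau_n}\,a(z,v)^{1/2}W .
\]
Independently, draw an integer $j$ uniformly from $[n/2,n]$. If $\xi\in S^o$, let $Y$ be the interior state of $S_j$ nearest to $\xi$. Otherwise let $Y$ be the nearest state of $\partial S_j$. The boundary samples are almost surely dense in $\partial S$, so Lemma~\ref{lem:sample}(a) gives
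\[
|Y-\xi|\le o(\tau_n)+o(1)\,\mathbf 1_{\{Y\in\partial S\}} .
\]
This implies \eqref{eq:lc}.

Between iterations $m\in[n-\Lambda_n,n]$ and $n$, the laws of $j$ and $\xi$ change in total variation by $O(\Lambda_n/n)=O(n^{-\theta}\tau_n^{-1}\log^4n)$. Thus condition (a) of Theorem~\ref{thm:policy} holds whenever $3\kappa<\theta$, that is, $3\varsigma\rho<d$. This is automatic for $d\ge2$.

\paragraph*{The convergence rate}
The original proof uses $\|J_n^*-J^*\|_{S_n}=O((\log n/n)^{\rho/d})$, stated in~\cite[Theorem~6]{HKF}. This bound is $o(\tau_n)$. Now take a single control, $g\equiv\lambda$ and $h\equiv1$, so that $J^*\equiv1$. Use the holding time $\tau_n$ at every state. If $I$ is the number of steps to the boundary, then
\[
J_n^*(z)-1=\Big(\frac{\lambda\tau_n}{1-\beta_n}-1\Big)\big(1-\E_z\beta_n^{I}\big).
\]
The first factor is asymptotic to $\lambda\tau_n/2$. At an interior sample, the second tends to $1-\E_z\alpha^\sigma>0$, by Theorem~\ref{thm:main} with $g\equiv0$. So the error has order $\tau_n$, and the stated rate fails here for every locally consistent rule.

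\section{Conclusions}\label{sec:conc}

Under the hypotheses of Theorem~\ref{thm:main}, the values computed by iMDP converge because two fixed functions are barriers for all late Bellman operators, and because every state is updated often enough. The proof uses the sampling rule and the choice of old states to update only through Lemma~\ref{lem:sample}. Convergence of the policy costs needs more than local consistency, and Theorem~\ref{thm:policy} gives two sufficient conditions.

\begin{thebibliography}{99}
\bibitem{HKF} V.~A. Huynh, S.~Karaman and E.~Frazzoli, ``An incremental sampling-based algorithm for stochastic optimal control,'' arXiv:1202.5544, 2012. Journal version: \emph{Int. J. Robotics Research} 35 (2016), 305--333.
\bibitem{KD} H.~J. Kushner and P.~Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed., Springer, 2001.
\bibitem{MZKF} E.~Mueller, M.~Zhu, S.~Karaman and E.~Frazzoli, ``Anytime computation algorithms for approach-evasion differential games,'' arXiv:1308.1174, 2013.
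\bibitem{ZJWZ} G.~Zhao, D.~K. Jha, Y.~Wang and M.~Zhu, ``iPolicy: Incremental policy algorithms for feedback motion planning,'' arXiv:2401.02883, 2024.
\bibitem{LX} X.~Li and L.~Xie, ``Online abstract dynamic programming with contractive models,'' arXiv:2107.01383, 2021.
\bibitem{BS} G.~Barles and P.~E. Souganidis, ``Convergence of approximation schemes for fully nonlinear second order equations,'' \emph{Asymptotic Analysis} 4 (1991), 271--283.
\bibitem{Kr00} N.~V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients,'' \emph{Probab. Theory Related Fields} 117 (2000), 1--16.
\bibitem{Be} D.~P. Bertsekas, ``Distributed dynamic programming,'' \emph{IEEE Trans. Automatic Control} 27 (1982), 610--616.
\bibitem{CCKS} L.~Caffarelli, M.~G. Crandall, M.~Kocan and A.~\'Swi\c{e}ch, ``On viscosity solutions of fully nonlinear equations with measurable ingredients,'' \emph{Comm. Pure Appl. Math.} 49 (1996), 365--397.
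\bibitem{SL} B.~Scherrer and B.~Lesner, ``On the use of non-stationary policies for stationary infinite-horizon Markov decision processes,'' arXiv:1211.6898, 2012.
\bibitem{DKL} H.~Dong, N.~V. Krylov and X.~Li, ``On fully nonlinear elliptic and parabolic equations in domains with VMO coefficients,'' arXiv:1008.3374, 2010; published in \emph{St. Petersburg Math. J.} 24 (2013).
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{Kr80} N.~V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Notations and Preliminaries}\label{app:prelim}

We write $B(x,r)$ for a closed ball. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in states and controls. For large $n$, the sequence $\tau_n$ is nonincreasing, while $\beta_n$ and $\ell_n$ are nondecreasing. Also $1-\beta_n\sim\lambda\tau_n$.

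We use two published facts, both only in the proof of Lemma~\ref{lem:smooth}. Neither involves a discretization.

\paragraph*{Fact 1}
Let $D\subset\R^d$ be a bounded smooth domain, let $A$ be a compact metric space, and let $d<p<\infty$. Let $\tilde a,\tilde f,c$ be continuous on $\overline D\times A$, with $\tilde a$ symmetric and positive definite. For every smooth $\tilde h$, the problem
\[
\max_{\nu\in A}\big\{\tfrac12\tr(\tilde a(x,\nu)D^2u)+\tilde f(x,\nu)\cdot Du-\lambda u+c(x,\nu)\big\}=0\ \text{ a.e. in }D,\qquad u=\tilde h\ \text{ on }\partial D,
\]
has a solution $u\in W^{2,p}(D)$ \cite[Theorem~1.2 and Remark~1.3]{DKL}. Replacing $u$ by $-u$ gives the same with a minimum. If $\tilde h=0$ and $c=c(x)$, then $\sup|u|\le C\|c\|_{L^p(D)}$, with $C$ independent of $c$. This bound is Aleksandrov's maximum principle~\cite[Theorem~9.1]{GT}, applied to the linear operator given by a measurable maximizer.

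\paragraph*{Fact 2}
A stochastic differential equation with bounded Borel coefficients and uniformly nondegenerate diffusion has a weak solution~\cite[Theorem~2.6.1]{Kr80}. In particular, \eqref{eq:sde} has one under every Borel policy.

\section{Proof of Lemma \ref{lem:sample}}

Since $\partial S$ is smooth, there are $c_1,c_2>0$ with $c_1r^d\le\PP(z_1\in B(x,r))\le c_2r^d$ for $x\in S$ and $r\le1$.

(a) This is the usual covering argument, also used in~\cite[Appendix~B]{HKF}. Cover $S$ by $O(\sqrt n)$ balls of radius $n^{-1/(2d)}$ centered in $S$. The probability that one of them contains none of $z_1,\dots,z_{n-1}$ is $O(\sqrt n\,e^{-c_1\sqrt n})$. This is summable, so the Borel--Cantelli lemma applies. The radius is $o(\tau_n)$ because $\kappa<1/(2d)$.

(b) Let $K=\min_{n/2\le m\le n}K_m=\Theta(n^\theta)$. Put $r=c\,n^{(\theta-1)/d}$, with the constant $c\in(0,\frac12]$ so small that $c_2(2r)^dn\le K/2$. A state is updated when it is added, so we need only consider $z_i$ with $i\le n-\ell_n$. Condition on $z_i$.
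\begin{itemize}
\item By Chernoff's bound, the probability that $B(z_i,2r)$ contains $K$ or more of the other points $z_1,\dots,z_n$ is at most $e^{-K/6}$.
\item The probability that $B(z_i,r)$ contains no $z_m$ with $n-\ell_n<m\le n$ is at most $e^{-c_1c^d\log^2n}$.
\end{itemize}
Both bounds are $O(n^{-3})$. By a union bound over $i$ and the Borel--Cantelli lemma, almost surely neither event occurs, for any $i$, once $n$ is large.

Now take such a $z_m\in B(z_i,r)$. Every interior state at least as close to $z_m$ as $z_i$ lies in $B(z_i,2r)$. There are at most $K\le K_m$ of them, counting $z_i$. Hence $z_i$ is updated at iteration $m$. \qed

\section{Proof of Lemma \ref{lem:smooth}}

Put $\eta=\epsilon/6$. Fix $p>d$ and an open ball $D\supset S$.

\emph{An approximate solution.} Choose a smooth $\tilde h$ with $|\tilde h-h|<\eta$ on $\partial S$. Fact~1, applied on each component of $S^o$, gives $u\in W^{2,p}(S^o)$ with $Hu=0$ a.e.\ and $u=\tilde h$ on $\partial S$. Restrictions of smooth functions on $\R^d$ are dense in $W^{2,p}(S^o)$. This space embeds in $C(S)$, and $H$ maps it continuously into $L^p$. So there is a smooth $\phi$ with $|\phi-h|<\eta$ on $\partial S$ and with $\|H\phi\|_{L^p(S)}$ as small as we wish. Extend the continuous function $|H\phi|$ from $S$ to a continuous function $R$ on $\R^d$, also with arbitrarily small $L^p$ norm.

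\emph{Removing the residual.} Apply Fact~1 on $D$, with $A=S\times U$, to solve
\[
\max_{(x',v)\in S\times U}\big\{\tfrac12\tr(a(x',v)D^2\omega(x))+f(x',v)\cdot D\omega(x)-\lambda\omega(x)\big\}=-R(x),\qquad\omega=0\ \text{ on }\partial D .
\]
If $\|R\|_{L^p}$ is small enough, then $\sup|\omega|<\eta$. For each $(x',v)$, the equation gives a linear inequality with constant coefficients, and such an inequality is preserved by convolution. Extend $\omega$ by zero, mollify it at a small scale, and then set $x'=x$. As $R$ is continuous, we obtain a smooth $\bar\omega$ with $|\bar\omega|<\eta$ and $\Lop^v\bar\omega\le-R+\lambda\eta$ on $S$ for all $v$. Thus
\[
\Lop^v(\bar\omega+2\eta)\le-|H\phi|-\lambda\eta\qquad\text{on }S,\text{ for all }v .
\]
Put $\phi_\pm=\phi\pm(\bar\omega+2\eta)$. Then $\pm H\phi_\pm\le-\lambda\eta$ on $S$, and $\pm(\phi_\pm-h)>0$ on $\partial S$, and $\phi_+-\phi_-\le6\eta$. Compactness of $\partial S$ gives $\delta$.

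\emph{Comparison with $J^*$.} For every policy $\mu$, It\^o's formula gives
\[
J_\mu(z)-\phi_\pm(z)=\E_z\Big[\int_0^\sigma\alpha^t\big(\Lop^{\mu}\phi_\pm+g(\cdot,\mu)\big)(x(t))\,dt+\alpha^\sigma(h-\phi_\pm)(x(\sigma))\Big].
\]
For $\phi_-$ the right side is nonnegative, so $J^*\ge\phi_-$. Since $H\phi_+<0$, each point of $S$ has a neighborhood on which one fixed control $v$ gives $\Lop^v\phi_++g<0$. A finite subcover yields a Borel policy with this property on all of $S$. By Fact~2 it can be used in the formula, and so $J^*\le\phi_+$. \qed

\section{Proof of Lemma \ref{lem:compare}}

Fix $m\in(N,n]$ and put $\Delta=(\psi(z_m')-\psi(z_m))^+$. Just before the updates of iteration $m$, the table satisfies
\[
J\le\psi+e_{m-1}+\Delta\,\mathbf 1_{\{z_m\}}\qquad\text{on }S_m .
\]
By \eqref{eq:barrier}, an update of $z$ that reads such a table writes at most
\[
T_m\psi(z)+\beta_me_{m-1}+\pi_m\Delta\le\psi(z)+\beta_me_{m-1}.
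\]
So the bound on the table persists throughout the iteration, which proves the first claim. Since $z_m$ is updated, $e_m\le e_{m-1}$.

Let $N+\ell_n\le m\le n$. By Lemma~\ref{lem:sample}(b), each interior value of $J_m$ was written after iteration $m-\ell_n$. Hence $e_m\le\beta_ne_{m-\ell_n}$. Iterating gives the bound on $e_n$.

Finally, let $n-N\ge\ell_n$ and put $e=\max_{S_n}(J_n^*-\psi)^+$. For each interior $z$ there is $m\in(n-\ell_n,n]$ with $J_n^*(z)=T_mJ_n^*(z)\le\psi(z)+\beta_ne$. Thus $e\le\beta_ne$, and $e=0$. For lower barriers, reverse the inequalities. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $\epsilon>0$, and take $\phi_\pm$ and $\delta$ from Lemma~\ref{lem:smooth}. Let $\psi_\pm$ equal $\phi_\pm$ on $S^o$ and $h$ on $\partial S$. By Taylor's formula and \eqref{eq:lc},
\[
T_m^v\phi_\pm=\phi_\pm+\tau_m\big(\Lop^v\phi_\pm+g(\cdot,v)\big)+o(\tau_m+q).
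\]
Replacing $\phi_\pm$ by $\psi_\pm$ gains at least $\delta$ whenever the chain hits the boundary. Hence, for large $m$ and all $v$, we have on $S^o$
\[
\pm\Big(T_m^v\psi_\pm-\psi_\pm-\tau_m\big(\Lop^v\phi_\pm+g(\cdot,v)\big)\Big)\le o(\tau_m+q)-\beta_m\delta q\le\tfrac12\delta\tau_m .
\]
Minimizing over $v$ and using $\pm H\phi_\pm\le-\delta$, we get $\pm(T_m\psi_\pm-\psi_\pm)\le-\frac12\delta\tau_m$. By Lemma~\ref{lem:sample}(a), we also have
\[
\pm\big(\psi_\pm(z_m')-\psi_\pm(z_m)\big)\le|\phi_\pm(z_m')-\phi_\pm(z_m)|=o(\tau_m).
\]
So $\psi_+$ is an upper barrier and $\psi_-$ is a lower barrier at all iterations after some $N$.

Since $\kappa<\theta$, we have $\tau_n\lfloor(n-N)/\ell_n\rfloor\to\infty$. Lemma~\ref{lem:compare} therefore gives, on $S_n$ and for large $n$,
\[
\psi_--o(1)\le J_n\le\psi_++o(1),\qquad\psi_-\le J_n^*\le\psi_+ .
\]
Also $\psi_-\le J^*\le\psi_+\le\psi_-+\epsilon$. As $\epsilon$ was arbitrary, the theorem follows. \qed

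\section{Proof of Theorem \ref{thm:counter}}

Take $S=[-1,1]$, $U=\{0,1\}$, $f=0$, $F=1$, $g(x,v)=1+v$ and $h=0$. For $s\ge1$ let
\[
V_s(x)=\frac1\lambda\Big(1-\frac{\cosh(x\sqrt{2\lambda/s})}{\cosh\sqrt{2\lambda/s}}\Big),
\]
which solves $\frac s2V''-\lambda V+1=0$ with $V(\pm1)=0$. Then $J^*=V_1$, and $V_s<V_1$ on $(-1,1)$ for $s>1$.

Color $z_i$ red if $i$ is odd and blue if $i$ is even. The proof of Lemma~\ref{lem:sample}(a) applies to each color. Let $W$ be uniform on $[-\sqrt3,\sqrt3]$. Define $P_n^{\rm r}(\cdot\mid z)$ by rounding $z+\sqrt{s\tau_n}\,W$ to the nearest red state of $S_{n-1}$, or to the nearest endpoint if it leaves $S^o$. Define $P_n^{\rm b}$ in the same way, with blue states and with $1$ in place of $s$. As in Section~\ref{sec:examples}, these rules are locally consistent with variances $s$ and $1$. They may be undefined for finitely many $n$, and there we use any rule. Neither rule puts mass on $z_n$, so $\pi_n=0$. All updates of iteration $n$ read $J_{n-1}$.

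We run in phases $j=1,2,\dots$, with $s=1+1/j$ in phase $j$. During a phase, red states use $P^{\rm r}_n$ and all other points use $P^{\rm b}_n$, whatever the control. Suppose that phase $j$ went on forever. Consider the function equal to $V_s\pm\epsilon$ on red states, $V_1\pm\epsilon$ on blue states, and $0$ on $\partial S$. The colors do not communicate, so the calculation in Part~\ref{app:main} shows that this is an upper, respectively lower, barrier at all late iterations. By Lemma~\ref{lem:compare}, $J_n$ would converge uniformly to $V_s$ on red states and to $V_1$ on blue states. Hence the phase reaches an iteration $n$ at which
\[
\tau_n+\beta_n\sum_yP_n^{\rm r}(y\mid z)J_{n-1}(y)<\beta_n\sum_yP_n^{\rm b}(y\mid z)J_{n-1}(y)\qquad\text{for all }z\in[-\tfrac12,\tfrac12].
\]
Call the first such iteration $n_j$. At iteration $n_j$ only, let control $1$ use $P_n^{\rm r}$ and control $0$ use $P_n^{\rm b}$, at every point. Then begin phase $j+1$. The resulting sequence $(P_n)$ is locally consistent with variance $1$, because $s\to1$.

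By the displayed inequality, $\mu_{n_j}=1$ at all states in $[-\frac12,\frac12]$. Fix a smooth $\chi\not\equiv0$ supported in this interval, with $0\le\chi\le1$. Then $J_{n_j,\mu_{n_j}}$ is at least the optimal value of $\M_{n_j}$ for the cost rate $1+\chi(x)$. Apply Theorem~\ref{thm:main} to this cost rate, with the same $(P_n)$. At each interior sample $z$, that optimal value tends to
\[
V_1(z)+\E_z\int_0^\sigma\alpha^t\chi(x(t))\,dt>J^*(z). \tag*{\qed}
\]

\section{Proof of Theorem \ref{thm:policy}}

Let $\widehat T$ be the operator of the policy $\mu_n$ in $\M_n$. It is a $\beta_n$-contraction with fixed point $J_{n,\mu_n}$, so
\[
\|J_{n,\mu_n}-J_n^*\|_{S_n}\le\frac{\|\widehat TJ_n^*-J_n^*\|_{S_n}}{1-\beta_n}.
\]
By Theorem~\ref{thm:main}, it suffices to show that $\widehat TJ_n^*=J_n^*+o(\tau_n)$. That theorem also shows that $J_n$ and $J_n^*$ are uniformly bounded. Note that $\beta_n^{k_n}\le e^{-\lambda\log^2n}=o(\tau_n)$.

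Under (b), the extra iterations produce a table within $o(\tau_n)$ of $J_n^*$. The policy $\mu_n$ is greedy for this table, and the claim follows.

Under (a), put $N=n-\Lambda_n$ and let $N<m\le n$. Since $2\kappa<\theta$,
\[
\tau_m-\tau_n=O(\tau_n\Lambda_n/n)=O(n^{-\theta}\log^4n)=o(\tau_n^2).
\]
Together with (a), this shows that the operators $T_m^v$ agree to within $o(\tau_n^2)$ on uniformly bounded functions. In particular, $T_mJ_n^*=J_n^*+o(\tau_n^2)$ at the interior states of $S_m$. Also $\pi_m=o(\tau_n^2)$, because $P_{m-1}$ puts no mass on $z_m$. As $1-\beta_m\ge1-\beta_n\sim\lambda\tau_n$, there is a positive $c_n=o(\tau_n)$ such that $J_n^*\pm c_n$ are upper and lower barriers at iterations $N+1,\dots,n$.

Lemma~\ref{lem:compare} now shows that the table at iteration $n-\ell_n$ is within $c_n+O(\beta_n^{k_n})=o(\tau_n)$ of $J_n^*$. So is every value written by a later update, up to iteration $n$. The provisional values are bounded and are read with probability at most $\pi_m$, so they contribute only $o(\tau_n^2)$.

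The last update of an interior state $z$ took place at some iteration $m>n-\ell_n$. It wrote $J_n(z)=T_m^{\mu_n(z)}J(z)$, where $J$ is the table that it read. Replacing both $J_n$ and $J$ by $J_n^*$ gives $T_m^{\mu_n(z)}J_n^*(z)=J_n^*(z)+o(\tau_n)$. The left side differs from $\widehat TJ_n^*(z)$ by $o(\tau_n^2)$, which proves the claim. \qed

\end{document}
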